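# COMMON CORRELATED EFFECTS INFERENCE FOR ANY NUMBER OF PERIODS, WITHOUT RANK OR SERIAL DEPENDENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**: Brown, Schmidt, and Wooldridge (2021) prove asymptotic normality of an extended common correlated effects estimator when $T$ is fixed and the matrix of factor proxies has full rank. For proxies that are population means, we obtain valid inference without either restriction. Our statistic is built from an exactly unbiased determinant. Under their exogeneity condition and a kurtosis bound, it obeys a Berry–Esseen inequality that does not involve $T$, the serial correlation, the size of the loadings, or the rank of the proxies. The inequality extends to lagged dependent variables. In regular cases the associated estimator has the same influence function as theirs, and it keeps this property when $T/N\to\infty$, where theirs does not. With weak proxies it attains the minimax rate. With redundant proxies and strictly exogenous regressors, a trimmed confidence set remains informative, although no estimator is uniformly $\sqrt N$-normal and centered.

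# 1. Introduction

The pooled common correlated effects (CCEP) estimator of Pesaran (2006) removes unobserved factors by partialling out cross-sectional averages. Brown, Schmidt, and Wooldridge (2021) [hereafter, BSW] show that it needs no factor model for the regressors. Their main result, Theorem 4, assumes only that regressors and errors are orthogonal once a $T\times m$ matrix $\Psi$ of population moments has been netted out. It permits arbitrary serial correlation and arbitrary correlation between regressors and loadings. It does require that $T$ be fixed and that $\Psi$ be a fixed matrix of rank $m$. BSW leave open both deficient rank and lagged dependent variables.

These restrictions have been studied under other assumptions. For large $T$, CCEP has a bias of order $1/N$; see Westerlund and Urbain (2015) and Karabiyik, Reese, and Westerlund (2017). Juodis (2022) and De Vos and Stauskas (2024) give corrections for $T$ at most proportional to $N$, using a factor model for the regressors and weak serial dependence. Westerlund, Petrova, and Norkute (2019) allow redundant averages for fixed $T$, but make the loadings independent of the idiosyncratic terms. Armstrong, Weidner, and Zeleneev (2022) allow weak factors when both dimensions are large. Hansen (2007) allows strong serial dependence and large $T$ when no proxies are estimated.

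The closest work is Juodis and Sarafidis (2022). Their U-statistic moment conditions remove the $1/N$ bias, allow endogenous regressors, and give mixed normal limits for any $T$. They also discuss identification-robust tests. To our knowledge, no existing result controls coverage simultaneously over $T$, the serial dependence, and the rank of the proxies.

We provide such a result in the BSW model. The starting point is that $\det(\Psi'\Psi)$ times the residual-making matrix is a polynomial in $\Psi$, so it can be estimated without bias from disjoint groups of units. The general devices we use are not new. Sturma, Drton, and Leung (2024) and Leung and Sturma (2024) test polynomial restrictions near singularities with incomplete U-statistics. Ibragimov and Müller (2010) and LeMinh (2026) studentize over independent blocks. Kaddoura (2026) builds proxies from separate groups when $N$ is fixed. Test inversion follows Anderson and Rubin (1949).

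Section 2 states the assumptions and Section 3 constructs the estimating equation. Section 4 proves the main theorem. Section 5 establishes asymptotic normality for arbitrary $T$, and Section 6 compares the estimator with CCEP. Section 7 treats deficient rank and Section 8 gives lower bounds. Sections 9 and 10 discuss implementation and conclude.

# 2. The Model

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $^+$ for the Moore–Penrose inverse.

**Assumption 1 (Linear Model)**: The $(X_i,y_i)$ are i.i.d. across $i$, with

$$y_i=D\alpha+X_i\beta+u_i, \tag{2.1}$$

where $X_i$ is $T\times k$ and $D\alpha$ is nonrandom. □

**Assumption 2 (Exogeneity)**: $H_i$ is a known $T\times m$ function of $(X_i,y_i)$, with $m<T$, whose columns include those of $X_i$. With $\Psi\equiv E(H_i)$ and $M\equiv I_T-\Psi\Psi^+$, we have $E(X_i'Mu_i)=0$. □

The remaining columns of $H_i$ may be $y_i$, a constant, trends, or powers of the data. The rank of $\Psi$ is unrestricted. As in BSW, $u_i$ may contain a factor term $\Psi\lambda_i$ and terms due to random slopes.

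Define $v_i(b)\equiv y_i-X_ib$, $\tilde u_i\equiv u_i-E(u_i)$, $A\equiv E(X_i'MX_i)$, and $\Delta\equiv\det(\Psi'\Psi)$. Since $ME(X_i)=0$,

$$E[X_i'Mv_i(\beta)]=E(X_i'M\tilde u_i)=0. \tag{2.2}$$

Let $w_i$ collect the entries of $H_i$, the entries of $u_i$, and all products of an entry of $X_i$ with an entry of $u_i$.

**Assumption 3 (Kurtosis)**: $w_i$ has finite fourth moments. For some $\kappa\ge3$, every linear combination $Z$ of its entries satisfies $E(Z-EZ)^4\le\kappa[\mathrm{Var}(Z)]^2$. □

For a single distribution, such a $\kappa$ exists as soon as the fourth moments are finite, because norms on a finite-dimensional space are equivalent. The same $\kappa$ works after any common linear filtering of the data over time, so the assumption does not limit autocorrelation. If the entries of $(H_i,u_i)$ are polynomials of degree at most $q$ in independent normal variables and fair coin flips, Bonami's inequality gives $\kappa=81^q$ for every $T$; see O'Donnell (2014, Chapters 9 and 11). This includes Gaussian unit root and long memory processes.

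We need the standard tensorization property of such bounds.

**LEMMA 1**: Consider the averages of $w_i$ over $q$ disjoint groups of units. If a random vector $Z$ is affine in each average when the others are held fixed, then $E\|Z\|^4\le(4\kappa)^q(E\|Z\|^2)^2$.

**Proof**: Let $Z$ be scalar. If $q=1$ and the group has size $n$, the kurtosis of $Z$ is at most $3+(\kappa-3)/n\le\kappa$. Hence

$$(EZ^4)^{1/4}\le|EZ|+\kappa^{1/4}\mathrm{sd}(Z)\le(4\kappa)^{1/4}(EZ^2)^{1/2}.$$

For $q>1$, let $E_q$ integrate over the last group and $E_{-q}$ over the others. Then $EZ^4\le4\kappa E_{-q}[(E_qZ^2)^2]$. Minkowski's inequality and induction give

$$\{E_{-q}[(E_qZ^2)^2]\}^{1/2}\le E_q[(E_{-q}Z^4)^{1/2}]\le(4\kappa)^{(q-1)/2}EZ^2.$$

For vectors, use $(E\|Z\|^4)^{1/2}\le\sum_l(EZ_l^4)^{1/2}$. □

In all limits, $N\to\infty$ with $k$, $m$, $\kappa$, and a constant $c$ held fixed. Both $T$ and the distribution may vary with $N$ in any way the stated assumptions allow. The letter $C$ denotes constants depending only on $(k,m,\kappa,c)$, and WPA1 means "with probability approaching one."

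# 3. An Unbiased Estimating Equation

For $T\times m$ matrices $P$ and $Q$, define

$$J(P,Q)\equiv\det(P'Q)I_T-Q\,\mathrm{adj}(P'Q)P'.$$

The bordered determinant formula gives, for all $T$-vectors $x$ and $v$,

$$x'J(P,Q)v=\det[(x,P)'(v,Q)]. \tag{3.1}$$

Thus $J$ is linear in each column of $P$ and of $Q$. Whatever the rank of $\Psi$,

$$J(\Psi,\Psi)=\Delta M, \tag{3.2}$$

since both sides vanish when the rank is deficient. The Cauchy–Binet formula, the Cauchy–Schwarz inequality, and $\det[(x,P)'(x,P)]\le\|x\|^2\det(P'P)$ also give

$$[x'J(P,Q)v]^2\le\det(P'P)\det(Q'Q)\|x\|^2\|v\|^2. \tag{3.3}$$

Set $d\equiv2m+2$. Without looking at the data, divide the sample into $K$ blocks, and divide each block into groups $G_1,\ldots,G_d$ of $n$ units. We take $N=dnK$; otherwise fewer than $dK$ units are dropped.

Within a block, let column $l$ of $P$ be the average of column $l$ of $H_i$ over $G_{2+l}$. Let column $l$ of $Q$ be the same average over $G_{2+m+l}$. Compute

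$$n^{-2}\sum_{i\in G_1}\sum_{i'\in G_2}X_i'J(P,Q)[v_i(b)-v_{i'}(b)]. \tag{3.4}$$

Let $g_j(b)=a_j-A_jb$ be the average of (3.4) over the $d$ cyclic relabelings of the groups in block $j$. The difference in brackets eliminates $D\alpha$. By independence of the groups, multilinearity, (3.2), and (2.2),

$$E[g_j(b)]=\Delta A(\beta-b) \tag{3.5}$$

exactly, for every $n$ and $T$.

The block CCE (BCCE) estimator and the test statistic are

$$\hat\beta\equiv\Big(\sum_{j=1}^KA_j\Big)^{-1}\sum_{j=1}^Ka_j,\qquad AR(b)\equiv\Big[\sum_jg_j(b)\Big]'\Big[\sum_jg_j(b)g_j(b)'\Big]^+\Big[\sum_jg_j(b)\Big].$$

For nominal coverage $\pi$, let $c_\pi$ be the $\pi$ quantile of $\chi^2_k$ and let $\mathcal C\equiv\{b:AR(b)\le c_\pi\}$. Write $\Omega_n\equiv\mathrm{Var}[g_j(\beta)]$.

# 4. Uniformly Valid Inference

**THEOREM 1**: Under Assumptions 1 through 3, for all $T$, $n$, and $K$,

$$\sup_x\big|\Pr[AR(\beta)\le x]-\Pr(\chi^2_r\le x)\big|\le\epsilon_K\equiv\frac{275\,k^2(4\kappa)^d}{\sqrt K}, \tag{4.1}$$

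where $r=\mathrm{rank}(\Omega_n)$. Hence $\Pr(\beta\in\mathcal C)\ge\pi-\epsilon_K$. If $\Omega_n$ is nonsingular, then $|\Pr(\beta\in\mathcal C)-\pi|\le\epsilon_K$.

**Proof**: The $g_j(\beta)$ are i.i.d. with mean zero. If $r=0$ then $AR(\beta)=0$ almost surely. Otherwise write $g_j(\beta)=Uz_j$, where $U$ has full column rank $r$ and $\mathrm{Var}(z_j)=I_r$. Replacing $g_j(\beta)$ by $z_j$ leaves $AR(\beta)$ unchanged.

At $b=\beta$, every relabeling of (3.4) is affine in each of the $d$ group averages of $w_i$. Lemma 1 therefore gives

$$r^2\le\mu\equiv E\|z_j\|^4\le r^2(4\kappa)^d. \tag{4.2}$$

Let $\xi_j=z_j/\sqrt K$, $W=\sum_j\xi_j$, and $S=\sum_j\xi_j\xi_j'$, so that $AR(\beta)=W'S^+W$. Direct calculation gives $E\|S-I\|^2\le\mu/K$ and

$$E\|W\|^4=\mu/K+(1-1/K)(r^2+2r)\le3\mu.$$

We use Shao and Zhang (2022, Theorem 2.1). It concerns independent mean zero $r$-vectors $\xi_j$ whose sum $W$ has variance $I_r$. Let $W^*$ be a function of them, let $\Gamma\ge\|W^*-W\|$, and let $\Gamma_j$ be independent of $\xi_j$. Then, on every convex set, the law of $W^*$ differs from $\mathrm{Normal}(0,I_r)$ by at most

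$$259\sqrt r\sum_jE\|\xi_j\|^3+2E(\|W\|\Gamma)+2\sum_jE(\|\xi_j\|\,|\Gamma-\Gamma_j|). \tag{4.3}$$

Take $W^*=S^{-1/2}W$ if $\|S-I\|\le1/2$, and $W^*=W$ otherwise. Since $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$, we may take $\Gamma=\|W\|\|S-I\|$. With $S_j=S-\xi_j\xi_j'$, take $\Gamma_j=\|W-\xi_j\|\|S_j-I\|$. Then

$$|\Gamma-\Gamma_j|\le\|\xi_j\|\|S_j-I\|+\|W\|\|\xi_j\|^2.$$

Hölder's inequality and the independence of $\xi_j$ and $S_j$ yield

$$\sqrt r\sum_jE\|\xi_j\|^3\le\frac{\mu}{\sqrt K},\qquad E(\|W\|\Gamma)\le\frac{\sqrt3\,\mu}{\sqrt K},\qquad\sum_jE(\|W\|\|\xi_j\|^3)\le\frac{2\mu}{\sqrt K},$$

$$\sum_jE(\|\xi_j\|^2\|S_j-I\|)\le r\Big(\sqrt{\mu/K}+r/K\Big)\le\frac{2\mu}{\sqrt K}.$$

So (4.3) is at most $271\mu/\sqrt K$. Finally, $AR(\beta)=\|W^*\|^2$ outside an event of probability at most $4\mu/K$. Applying the bound to balls and using (4.2) proves (4.1). The coverage statements follow because $r\le k$. □

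With $n$ fixed, the error is $O(N^{-1/2})$. No nonsingularity of $\Psi'\Psi$ or $A$ has been assumed, and the proxies need not be consistently estimated.

The argument also covers predetermined regressors, including lagged dependent variables. We use forward deviations in the spirit of Arellano and Bover (1995). Let $P_{[t]}$ be $P$ with its rows before $t$ set to zero. Let $J^F(P,Q)$ be the matrix whose row $t$ is row $t$ of $J(P_{[t]},Q_{[t]})$.

**COROLLARY 1**: Replace the condition $E(X_i'Mu_i)=0$ by $u_i=\Psi\lambda_i+e_i$, with $\mathrm{Cov}(x_{it},e_{is})=0$ for $s\ge t$. Then Theorem 1 holds with $J^F$ in place of $J$.

**Proof**: $J^F$ is linear in each column of its arguments, so (4.2) is unchanged. Row $t$ of $J^F(\Psi,\Psi)$ vanishes before column $t$. By (3.2) it annihilates $\Psi_{[t]}$, and hence it annihilates $\Psi$. Therefore

$$E[g_j(\beta)]=\sum_{s\ge t}J^F_{ts}(\Psi,\Psi)\,\mathrm{Cov}(x_{it}',e_{is})=0.$$

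The proof of Theorem 1 used nothing else about the model. □

The corollary needs no stationarity and no restriction on autoregressive roots. From here on we return to Assumption 2 and $J$.

# 5. Asymptotic Normality for Arbitrary $T$

Point estimation requires some information about $\Psi$. Let $h_{il}$ and $\psi_l$ be the $l^{th}$ columns of $H_i$ and $\Psi$, and let $t_l\equiv E\|h_{il}-\psi_l\|^2$. For $\Psi$ of rank $m$, define the noise-to-signal ratio

$$\tau\equiv\sum_{l=1}^mt_l\,[(\Psi'\Psi)^{-1}]_{ll}.$$

**Assumption 4 (Identification)**: $\mathrm{rank}(\Psi)=m$, $\tau\le n$, $\lambda_{\min}(A)\ge T/c$, and $E\|X_i\|^2+E\|\tilde u_i\|^2\le cT$. □

The factor $T$ is only a normalization, because a common rescaling of the data leaves $\hat\beta$ unchanged. We can have $\tau\le n$ and $K\to\infty$ whenever $\tau/N\to0$. With fixed $T$ and bounded variances, $\lambda_{\min}(\Psi'\Psi)$ may therefore vanish at any rate slower than $1/N$.

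**LEMMA 2**: If $\mathrm{rank}(\Psi)=m$, then $E\det(P'P)=E\det(Q'Q)\le\Delta e^{\tau/n}$.

**Proof**: The columns of $P$ are $\psi_l+\varepsilon_l$, where the $\varepsilon_l$ are independent, have mean zero, and satisfy $E\|\varepsilon_l\|^2=t_l/n$. The determinant of $P'P$ is the squared norm of the exterior product of these columns.

Expand that product according to the set $I$ of columns contributing $\varepsilon_l$. Terms with different $I$ are orthogonal in $L^2$. Term $I$ has squared norm at most $\det(\Psi_{-I}'\Psi_{-I})\prod_{l\in I}\|\varepsilon_l\|^2$, where $\Psi_{-I}$ omits the columns in $I$. Summing expectations gives

$$E\det(P'P)\le\det[\Psi'\Psi+\mathrm{diag}(t_l/n)]\le\Delta e^{\tau/n}.\ \square$$

Let $\varphi$ denote $g_j(\beta)$ when $n=1$; it is a function of $d$ units. For general $n$, multilinearity makes $g_j(\beta)$ the average of $\varphi$ over all ways to select one unit from each group. Write the Hoeffding decomposition as $\varphi=\sum_I\varphi_I$, over nonempty $I\subseteq\{1,\ldots,d\}$. Its orthogonality gives

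$$\Omega_n=\sum_In^{-|I|}\mathrm{Var}(\varphi_I). \tag{5.1}$$

Define

$$V\equiv\frac{A^{-1}\Omega_nA^{-1}}{K\Delta^2},\qquad\hat V\equiv\Big(\sum_jA_j\Big)^{-1}\Big[\sum_jg_j(\hat\beta)g_j(\hat\beta)'\Big]\Big(\sum_jA_j'\Big)^{-1}.$$

**THEOREM 2**: Let Assumptions 1 through 4 hold and let $K\to\infty$.

(i) $\hat\beta-\beta=O_p\big(\sqrt{(1+\tau)/N}\big)$.

(ii) Suppose also that $\Omega_n$ is nonsingular with bounded condition number. (For $k=1$ this says only that $\Omega_n>0$.) Then

$$V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathrm{Normal}(0,I_k),\qquad V^{-1/2}\hat VV^{-1/2}\xrightarrow{p}I_k.$$

For each $\eta\in(0,1)$, WPA1, $\mathcal C$ lies between the two ellipsoids $\{b:(b-\hat\beta)'V^{-1}(b-\hat\beta)\le(1\pm\eta)c_\pi\}$.

**Proof**: (i) Apply Jensen's inequality to the averages defining $A_j$. Then (3.3), independence of the groups, and Lemmas 1 and 2 give

$$E\|A_j\|^2\le e^2\Delta^2E(\|X_1\|^2\|X_1-X_2\|^2)\le C\Delta^2T^2. \tag{5.2}$$

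Since $E(A_j)=\Delta A$, it follows that $(\Delta A)^{-1}K^{-1}\sum_jA_j\xrightarrow{p}I_k$.

Let $n_0=\max(1,\lceil\tau\rceil)\le n$. The same argument, with group size $n_0$ and $u_1-u_2$ in place of $X_1-X_2$, gives $\mathrm{tr}\,\Omega_{n_0}\le C\Delta^2T^2$. By (5.1), $n\,\mathrm{tr}\,\Omega_n\le n_0\,\mathrm{tr}\,\Omega_{n_0}$. Hence

$$E\Big\|K^{-1}\sum_jg_j(\beta)\Big\|^2\le C\Delta^2T^2(1+\tau)/N,$$

and (i) follows.

(ii) Put $U=(\Delta A)^{-1}\Omega_n^{1/2}$, $\theta=U^{-1}(b-\beta)$, $z_j=\Omega_n^{-1/2}g_j(\beta)$, and $R_j=\Omega_n^{-1/2}A_jU$. Then $\Omega_n^{-1/2}g_j(b)=z_j-R_j\theta$.

We have $E(R_j)=I_k$, and $E\|R_j\|^2$ is bounded by (5.2) and the condition number assumption. Thus the average $\bar R$ converges in probability to $I_k$. By (4.2) and Lyapunov's theorem, $\sqrt K\bar z\xrightarrow{d}\mathrm{Normal}(0,I_k)$. The matrix $S(\theta)\equiv K^{-1}\sum_j(z_j-R_j\theta)(z_j-R_j\theta)'$ satisfies, uniformly in $\theta$,

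$$\|S(\theta)-I_k\|\le o_p(1)+O_p(1)(\|\theta\|+\|\theta\|^2). \tag{5.3}$$

Now $\hat\beta-\beta=U\hat\theta$ with $\hat\theta=\bar R^{-1}\bar z$. Also $V=UU'/K$ and $\hat V=U\bar R^{-1}S(\hat\theta)(\bar R^{-1})'U'/K$. Both limits follow, because $V^{-1/2}U/\sqrt K$ is a nonrandom orthogonal matrix.

For the last claim, note that $AR(b)\ge K\|\bar z-\bar R\theta\|^2/\mathrm{tr}\,S(\theta)$. By (5.3), WPA1 every $b\in\mathcal C$ satisfies

$$\|\theta\|/2-\|\bar z\|\le O_p(K^{-1/2})(1+\|\theta\|).$$

So $\|\theta\|=O_p(K^{-1/2})$ uniformly on $\mathcal C$, and the same holds on both ellipsoids. Uniformly over such $\theta$,

$$AR(b)=[1+o_p(1)]K\|\theta-\hat\theta\|^2=[1+o_p(1)](b-\hat\beta)'V^{-1}(b-\hat\beta).\ \square$$

# 6. Comparison with CCEP

## 6.1. The Influence Function

We next show that dividing the sample has no first-order cost in regular cases. Let unit $0$ be an independent draw and let $E_0$ integrate over it. Define

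$$s_i\equiv X_i'M\tilde u_i-E_0\big\{X_0'[MH_i\Psi^++(MH_i\Psi^+)']\tilde u_0\big\},\qquad B\equiv\mathrm{Var}(s_i). \tag{6.1}$$

Under the BSW assumptions this is the CCEP score in their equation (7.17), with one sign corrected: the Jacobian in their (7.15) is that of $I_T-M$.

Let $\Sigma\equiv E(MH_iH_i'M)$ and

$$f^2\equiv\|\Sigma\|^2+E(\tilde u_i'\Sigma\tilde u_i)+E\|X_i'M\tilde u_i\|^2.$$

Typically $f^2$ has order $T$ under weak serial dependence and order $T^2$ under strong dependence.

**Assumption 5 (Regular Case)**: $\sigma^2\equiv\lambda_{\min}(\Psi'\Psi)\ge T/c$, $E\|H_i\|^2\le cT$, and $\lambda_{\min}(B)\ge f^2/c$. □

Maintain Assumptions 1 through 5. We first find the linear terms of the Hoeffding decomposition. Take $n=1$ in (3.4) and condition on one unit.

In group $G_1$ the unit contributes $\Delta X_i'M\tilde u_i$. In $G_2$ it contributes zero, by (2.2) and $ME(X_i)=0$. By multilinearity and (2.2), its other $2m$ contributions sum to $E_0(X_0'\dot J\tilde u_0)$, where $\dot J$ is the derivative of $\Psi\mapsto J(\Psi,\Psi)$ in the direction $H_i-\Psi$. By (3.2),

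$$\dot J=2\Delta\,\mathrm{tr}[\Psi^+(H_i-\Psi)]M-\Delta[MH_i\Psi^++(MH_i\Psi^+)'].$$

The first term drops out by (2.2). Cyclic relabeling places each unit once in each role, so every linear component of $\varphi$ equals $\Delta s_i/d$.

To control the other components we show that

$$E\|\varphi\|^2\le C\Delta^2f^2. \tag{6.2}$$

It suffices to treat one coordinate and one relabeling. By (3.1) this is the determinant of the matrix $(p_a'q_b)_{0\le a,b\le m}$. Here $p_0$ is a column of $X_1$, $q_0=\tilde u_1-\tilde u_2$, and the other vectors are columns of $H_i$ for $2m$ further distinct units. Write

$$p_a'q_b=p_a'Mq_b+(\Psi^+p_a)'\Psi'\Psi(\Psi^+q_b).$$

The determinant of this sum is a signed sum of $r\times r$ minors of the first matrix times complementary minors of the second. The term $r=0$ vanishes because the second matrix has rank at most $m$.

For $r\ge1$, the product of the $m+1-r$ largest eigenvalues of $\Psi'\Psi$ is at most $\Delta\sigma^{-2(r-1)}$. By the Cauchy–Binet formula and Hadamard's inequality, the complementary minor is bounded by this number times the product of the norms $\|\Psi^+p_a\|$ and $\|\Psi^+q_b\|$ of its vectors.

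Expanding the first minor over permutations leaves at most $C$ terms. Each is bounded in absolute value by $\Delta\sigma^{-2(r-1)}|Y|$. Here $Y$ is a product of $r$ inner products $p_a'Mq_b$ and of the norms just described, with every vector appearing exactly once.

Condition on units 1 and 2, so that the factors of $Y$ are independent. For $a,b\ge1$, the conditional mean squares of $p_a'Mq_b$, $p_0'Mq_b$, and $p_a'Mq_0$ are at most $f^2$, $p_0'\Sigma p_0$, and $q_0'\Sigma q_0$. Those of $\|\Psi^+p_a\|$ and $\|\Psi^+q_b\|$ are at most $c^2$. There are two cases.

If $p_0$ is paired with $q_0$, then

$$EY^2\le Cf^{2r-2}E(p_0'Mq_0)^2\le Cf^{2r}.$$

Otherwise $EY^2\le Cf^{2r}E[\omega(p_0)\omega(q_0)]$, where $\omega(x)=\|\Psi^+x\|^2+x'\Sigma x/f^2$. Both $\omega(p_0)$ and $\omega(q_0)$ have bounded means, so Lemma 1 bounds their second moments. Again $EY^2\le Cf^{2r}$.

Finally, Lemma 1 and Assumptions 4 and 5 give $f\le CT\le C\sigma^2$. Each term therefore has mean square at most $C\Delta^2f^2(f/\sigma^2)^{2r-2}\le C\Delta^2f^2$, which proves (6.2).

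Separate the terms with $|I|=1$ from those with $|I|\ge2$. By (5.1) and (6.2),

$$E\Big\|\frac1{K\Delta}\sum_jg_j(\beta)-\frac1N\sum_is_i\Big\|^2\le\frac{Cf^2}{Nn},\qquad\Big\|\frac{dn}{\Delta^2}\Omega_n-B\Big\|\le\frac{Cf^2}n,$$

and $\mathrm{tr}\,B\le Cf^2$. Because $\lambda_{\min}(B)\ge f^2/c$, both errors are negligible as $n\to\infty$, and $\Omega_n$ eventually has bounded condition number. Combining these facts with Theorem 2 gives the next theorem.

**THEOREM 3**: Let Assumptions 1 through 5 hold, with $n\to\infty$ and $K\to\infty$. For any sequence $T=T_N$,

$$\sqrt N\,B^{-1/2}A(\hat\beta-\beta)=N^{-1/2}\sum_{i=1}^NB^{-1/2}s_i+o_p(1)\xrightarrow{d}\mathrm{Normal}(0,I_k).$$

The conclusions of Theorem 2(ii) hold with $A^{-1}BA^{-1}/N$ in place of $V$. □

For a fixed distribution with $\Psi'\Psi$, $A$, and $B$ nonsingular, Assumptions 4 and 5 hold automatically for large $n$. In that setting, which is the one BSW study, BCCE and CCEP are asymptotically equivalent.

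## 6.2. An Example

Let $k=m=1$, let $\iota$ be a vector of ones, and take

$$x_i=(1+\gamma_i)\iota+\varepsilon_i,\qquad u_i=\gamma_i\iota+e_i.$$

Here $\gamma_i\sim\mathrm{Normal}(0,1)$ and $\varepsilon_i,e_i\sim\mathrm{Normal}(0,\Sigma)$ are independent. The matrix $\Sigma$ is any covariance matrix with $\Sigma\iota=0$ and $\mathrm{tr}\,\Sigma=T-1$.

Then $A=T-1$, $\tau<2$, $s_i=\varepsilon_i'e_i$, and $f^2=3B=3\|\Sigma\|^2$. Theorem 3 applies uniformly over $T\ge2$ and $\Sigma$. The asymptotic variance ranges from $1/[N(T-1)]$ to $1/N$, and $\hat V$ tracks it throughout.

CCEP does not have this property, because of the known $1/N$ bias. To verify this here, take $\Sigma=M$ and $T/N\to\infty$. Let $\hat M$ be the residual-making matrix for $\bar x$, let $s_\gamma^2$ be the sample variance of the $\gamma_i$, and let $\tilde\varepsilon=N^{-1}\sum_i(\gamma_i-\bar\gamma)\varepsilon_i$. Since $\hat M\bar x=0$,

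$$N^{-1}\sum_ix_i'\hat Mu_i=s_\gamma^2\,\iota'\hat M\iota+\tilde\varepsilon'\hat M\iota+N^{-1}\sum_ix_i'\hat Me_i.$$

We have $\iota'\hat M\iota=T\|\bar\varepsilon\|^2/\|\bar x\|^2=(T/N)[1+o_p(1)]$. Given the $\gamma_i$, the vector $\tilde\varepsilon$ is independent of $\bar\varepsilon$. Conditional variance calculations then make the last two terms $O_p(\sqrt{T/N})$.

Since $\|\hat M-M\|\xrightarrow{p}0$, the CCEP denominator is $T[1+o_p(1)]$. Thus $N(\hat\beta_{CCEP}-\beta)\xrightarrow{p}1$, while the standard deviation in Theorem 3 is $o(1/N)$.

# 7. Informative Inference under Deficient Rank

When $\Delta=0$, (3.5) vanishes at every $b$, so $\mathcal C$ is valid but uninformative. We restore informativeness by intersecting it with a second set, using a preliminary confidence region for the nuisance parameter as in Berger and Boos (1994).

For $L\ge1$, define

$$\rho_H^2\equiv LN^{-2}\sum_i\|H_i\|^2,\qquad\rho(b)^2\equiv LN^{-2}\sum_i\|X_i\|^2\|v_i(b)\|^2.$$

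Let $\bar H$ be the full-sample average of $H_i$. Let $\mathcal M$ be the set of symmetric matrices $\Pi$ with $0\preceq\Pi\preceq I_T$, $\mathrm{tr}(I_T-\Pi)\le m$, and $\|\Pi\bar H\|\le\rho_H$. Put

$$\mathcal B\equiv\Big\{b:\Big\|N^{-1}\sum_iX_i'\Pi v_i(b)\Big\|\le\rho(b)\text{ for some }\Pi\in\mathcal M\Big\}.$$

Checking whether $b\in\mathcal B$ is a convex feasibility problem.

**Assumption 6 (Strictly Exogenous Factor Model)**: $u_i=\Psi\lambda_i+e_i$, with $\mathrm{Cov}(x_{it},e_{is})=0$ for all $s,t$. Also $E\|\lambda_i\|^2\le c$ and $E\|H_i\|^2+E\|v_i(\beta)\|^2\le cT$. For every unit vector $a$, the $T-m$ smallest eigenvalues of $E(X_iaa'X_i')$ sum to at least $T/c$. □

The last condition says that the regressors retain variation after any $m$ time paths are removed. No rank condition is imposed on $\Psi$, and $\lambda_i$ may be arbitrarily correlated with $X_i$. In particular, $E(y_i)$ may be a redundant column of $\Psi$, which is the case BSW leave open in their Section 9.

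**THEOREM 4**: (i) Under Assumptions 1 through 3, $\Pr(\beta\notin\mathcal B)\le4/L+32\kappa/N$. Hence the coverage bounds of Theorem 1 hold for $\mathcal C\cap\mathcal B$ with this amount added to $\epsilon_K$.

(ii) If Assumption 6 also holds and $L/N\to0$, then $\sup_{b\in\mathcal B}\|b-\beta\|=O_p(\sqrt{L/N})$.

**Proof**: (i) We check the constraints at $\Pi=M$. Let $(Z_i,Y_i)$ be either $(MH_i,\|H_i\|^2)$ or $(X_i'Mv_i(\beta),\|X_i\|^2\|v_i(\beta)\|^2)$. In both cases $E(Z_i)=0$ and $\|Z_i\|^2\le Y_i$. Also $Y_i$ is the squared norm of an affine function of $w_i$, so $EY_i^2\le4\kappa(EY_i)^2$.

The case $EY_i=0$ is trivial. Otherwise, the Markov and Chebyshev inequalities give

$$\Pr\Big(\|\bar Z\|^2>\frac{L\bar Y}N\Big)\le\Pr\Big(\|\bar Z\|^2>\frac{L\,EY_i}{2N}\Big)+\Pr\Big(\bar Y<\frac{EY_i}2\Big)\le\frac2L+\frac{16\kappa}N.$$

Adding the two cases proves (i).

(ii) Let $x_i$ be a column of $X_i$, and let $v_i$ be $v_i(\beta)$ or a column of $X_i$. Put $Z=N^{-1}\sum_iv_ix_i'-E(v_ix_i')$. By Lemma 1, both $E(\mathrm{tr}\,Z)^2$ and $E\|Z\|^2$ are at most $CT^2/N$. Every $\Pi\in\mathcal M$ has $\|I_T-\Pi\|^2\le m$, so

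$$\sup_{\Pi\in\mathcal M}|\mathrm{tr}(\Pi Z)|\le|\mathrm{tr}\,Z|+\sqrt m\|Z\|=O_p(T/\sqrt N). \tag{7.1}$$

Assumption 6 gives

$$E[v_i(\beta)x_i']=\Psi\,\mathrm{Cov}(\lambda_i,x_i)+E[v_i(\beta)]E(x_i)',$$

and $E(x_i)$ is a column of $\Psi$. The trace of $\Pi$ times this matrix is therefore at most $C\sqrt T\|\Pi\Psi\|$ in absolute value. Moreover,

$$\|\Pi\Psi\|\le\rho_H+\|\bar H-\Psi\|=O_p(\sqrt{LT/N}).$$

With (7.1), this shows that $N^{-1}\sum_iX_i'\Pi v_i(\beta)=O_p(T\sqrt{L/N})$ uniformly on $\mathcal M$.

For a positive semidefinite matrix $S$ and $\Pi\in\mathcal M$, $\mathrm{tr}(\Pi S)$ is at least the sum of the $T-m$ smallest eigenvalues of $S$. By Assumption 6 and (7.1), WPA1, $N^{-1}\sum_iX_i'\Pi X_i\succeq[T/(2c)]I_k$ for all $\Pi\in\mathcal M$.

Finally, $\rho(b)\le O_p(T\sqrt{L/N})(1+\|b-\beta\|)$ uniformly in $b$. Hence, uniformly on $\mathcal B$,

$$\|b-\beta\|\le O_p(\sqrt{L/N})(1+\|b-\beta\|),$$

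which proves (ii). □

With $L$ fixed, the trimmed set has diameter $O_p(N^{-1/2})$ and loses at most $4/L$ in limiting coverage. If $L\to\infty$, however slowly, it loses none.

# 8. Lower Bounds

We now show that the rate in Theorem 2(i) is optimal and that the condition $\tau/N\to0$ cannot be removed. We also show that the confidence set of Section 7 cannot be replaced by a centered $\sqrt N$-normal estimator. The second argument follows the approach of Hirano and Porter (2015) and Kaji (2021) to weak identification.

**THEOREM 5**: Let $k=m=1$ and $H_i=x_i$.

(i) For all $N$, $T\ge2$, and $\tau\ge1$, there are two Gaussian distributions with noise-to-signal ratio $\tau$ that satisfy Assumptions 1 through 3, with $A=T$ and $E\|x_i\|^2+E\|\tilde u_i\|^2\le10T$. For any estimator $\tilde\beta$, one of them has

$$\Pr\Big(|\tilde\beta-\beta|\ge\tfrac14\min\{1,\sqrt{\tau/N}\}\Big)\ge\tfrac14.$$

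(ii) Fix $T\ge2$ and let $z_i,e_i$ be independent $\mathrm{Normal}(0,I_T)$. Consider

$$x_i=\psi+z_i,\qquad y_i=x_i\beta+\psi(\ell'z_i)+e_i,\qquad\psi=\delta/\sqrt N,\quad\beta=h/\sqrt N,$$

with $\delta\ne0$ and $\|\ell\|\le1$. For large $N$, these models satisfy Assumptions 1, 2, 3, and 6 with common constants. There is no estimator for which $\sqrt N(\tilde\beta-\beta)$ has a mean zero limit distribution for every $(\delta,h,\ell)$.

**Proof**: (i) Let $U$ be $T\times2$ with $U'U=TI_2$, and let $R$ be the $2\times2$ matrix that exchanges coordinates. With $z_i,e_i$ independent $\mathrm{Normal}(0,I_2)$, set

$$x_i=U\big[\sqrt{2/\tau}\,(\cos\theta,\sin\theta)'+z_i\big],\qquad y_i=U(Rz_i+e_i).$$

Then $MU=Uaa'$ with $a=(-\sin\theta,\cos\theta)'$. So $A=T$, and Assumption 2 holds with $\beta=a'Ra=-\sin2\theta$. The noise-to-signal ratio is $\tau$, and $E\|x_i\|^2\le4T$ and $E\|\tilde u_i\|^2\le6T$.

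Compare $\theta=0$ with $\theta=\theta_1\equiv\frac12\min\{1,\sqrt{\tau/N}\}$. The Kullback–Leibler divergence between the two samples is at most $2N\theta_1^2/\tau\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two slopes differ by more than $\theta_1$. Hence the two probabilities of an error of at least $\theta_1/2$ sum to at least $1/2$.

(ii) Let $P_0$ be the model with $\delta=0$ and $h=0$. Under $P_0$, the pair $(N^{-1/2}\sum_ix_i,\ N^{-1/2}\sum_iy_ix_i')$ converges in distribution to $(Z_1,Z_2)$, whose entries are independent standard normal.

Under $(\delta,h,\ell)$, the conditional mean of $y_i$ is $(hI_T+\delta\ell')x_i/\sqrt N-\delta\ell'\delta/N$. Under $P_0$, the log likelihood ratio therefore converges jointly with that pair to $S-\mathrm{Var}(S)/2$, where

$$S=\delta'Z_1+h\,\mathrm{tr}Z_2+\delta'Z_2\ell.$$

In particular, each model is mutually contiguous with $P_0$.

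Suppose such an estimator exists. By contiguity, $\sqrt N\tilde\beta$ is tight under $P_0$. Along a subsequence it converges jointly with the pair above to $(Y,Z_1,Z_2)$. Apply Le Cam's third lemma [van der Vaart (1998, Theorem 6.6)] at $(t\delta,th,\ell)$. It gives

$$E\{Y\exp[tS-t^2\mathrm{Var}(S)/2]\}=th\quad\text{for all }t\ne0,$$

with absolute convergence. Taking $t=\pm2$ shows that $E(|Y|e^{2|S|})<\infty$. We may therefore differentiate at $t=0$ to get $E(YS)=h$.

With $h=0$ and $\ell=0$, this gives $E(YZ_1)=0$. With $h=0$ and $\delta=\ell$ running through the coordinate vectors, it then gives $E(Y\,\mathrm{tr}Z_2)=0$. With $h=1$ and $\ell=0$, it gives $E(Y\,\mathrm{tr}Z_2)=1$, a contradiction. □

# 9. Practical Considerations

Known columns of $\Psi$, such as a constant or a trend, are best partialled out of each unit's data first and then dropped. This preserves Assumptions 1 through 3 and lowers $d$. Time dummies with constant coefficients need not be estimated. By (3.1), computing $\hat\beta$ and $\mathcal C$ requires only determinants of order $m+1$.

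The choice of $K$ involves a tradeoff. Coverage requires many blocks, while precision and tolerance of weak proxies require large groups. Any choice with both $n$ and $K$ diverging, such as $n\approx K$, delivers Theorems 1 and 3 together. In finite samples the results depend on the partition, which should be fixed in advance.

The generality has costs. Assumption 3 involves fourth moments of products, which is more than a fixed-$T$ central limit theorem needs. Its constant can be large when regressors indicate rare events. The constant in (4.1) grows exponentially with $m$, so the bound establishes uniformity but is not a numerical guide. Finally, BSW allow proxies that are nonlinear functions of moments, such as standard deviations, and our results do not cover those.

# 10. Concluding Remarks

When the factor proxies are population means, the BSW exogeneity condition and a kurtosis bound suffice for uniformly valid inference. The number of periods, the serial correlation, and the rank of the proxies can all be left unrestricted, and predetermined regressors require only a change of transformation. In regular fixed-$T$ models the procedure is first-order equivalent to CCEP. Extending the results to nonlinear proxies and to a large number of proxies remains open.
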